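# The Level Distribution Determines the Variances of a Non-Resonant Centred Real Gaussian Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a generalized Gaussian ensemble can be recovered from the joint distribution of its eigenvalues. Let $V$ be an $N\times N$ real symmetric matrix with independent centred Gaussian entries, and suppose that in no row is the diagonal variance exactly twice an off-diagonal one. We prove that, among all centred real symmetric Gaussian ensembles with independent entries, the eigenvalue distribution then determines every variance up to a permutation of the basis. This holds for every finite $N$, and the variances may vanish or repeat. Without the condition on the rows, $2^{\lfloor N/4\rfloor}$ inequivalent ensembles can share one eigenvalue distribution.

We also prove uniqueness among real symmetric ensembles with independent entries, an identically distributed centred Gaussian diagonal, and off-diagonal densities proportional to $e^{-Q_{kl}}$, where the $Q_{kl}$ are even polynomials of degree at least four.

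## I. Introduction

A random matrix model stores the structure of a complex system, such as its geometry or its range of hopping, in the distributions of the individual matrix elements. What one observes is usually just the spectrum. For large $N$ much of this structure is invisible locally: matrices with comparable variances have the bulk correlations of the standard Gaussian ensembles [1].

Shukla [2] considered a reduction of another kind, at finite $N$. For a real symmetric Gaussian matrix $V$ with independent entries and a common diagonal variance, put $y_{kl}=\operatorname{Var}V_{kk}/(2\operatorname{Var}V_{kl})$. The Gaussian orthogonal ensemble (GOE) is the case $y_{kl}\equiv1$. Extending work of Narayan and Shastry [3], she found that the joint eigenvalue density obeys Dyson's Fokker-Planck equation [4] along certain curves in parameter space. For $V$ alone, the time along a curve is

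$$\phi\ \propto\ -\log\prod_{k<l,\ y_{kl}\ne1}|1-1/y_{kl}|.\tag{1}$$

She proposed to obtain the level statistics by inserting $\phi$ into known solutions; see also [5]. This raises a converse question: when do two such ensembles have exactly the same eigenvalue distribution?

We show that for centred real ensembles with no $y_{kl}$ equal to $1$, this happens only when they differ by a relabelling of the basis. The diagonal variances may even be unequal, provided the GOE ratio is avoided within each row. The unordered list of variances is easily read from the law of $\operatorname{Tr}V^2$. The difficulty is to locate them when values repeat, since two off-diagonal values already encode an arbitrary graph.

The closest earlier work is that of Bisi, Cunden, Hartarsky and Wagner [6]. They classified the Young diagrams for which matrices of that shape have the same limiting spectral distribution, and found that the shape cannot be recovered. Exact densities for complex Gaussian matrices of such shapes appear in [7]. The Hermitian versions of these matrices contain zero diagonal blocks, so they violate our condition. Other related results recover a fixed matrix from the spectra of nested minors together with sign data [8], or a Gaussian vector from its permutation-symmetrized moments [9]. Here the data are averaged over the whole orthogonal group, and no shape or genericity is assumed.

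Section II states the theorem and extracts from the level distribution a sum of perturbation series, one for each admissible labelling of the basis. Section III separates this sum by letting two levels approach each other. Section IV treats non-Gaussian entries, and Section V discusses the consequences. The Appendix proves the combinatorial lemma on which the separation rests. Expanding an almost diagonal matrix in groups of close levels is familiar from the virial expansion [10]. The combinatorial problem is a variant of the friends-and-strangers graphs of [11].

## II. Generalized Gaussian Case

Let $N\ge2$, and let the entries $V_{kl}$, $k\le l$, of a real symmetric matrix be independent centred Gaussians with

$$\operatorname{Var}V_{kl}=(1+\delta_{kl})s_{kl},\qquad s_{kl}=s_{lk}\ge0 .\tag{2}$$

We call $s$ the *profile*. A constant profile gives the GOE. A permutation $\sigma$ acts by $(s\sigma)_{kl}=s_{\sigma(k)\sigma(l)}$. The profile is *non-resonant* if $s_{kl}\ne s_{kk}$ whenever $k\ne l$.

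**Theorem 1.** *Let $s$ be non-resonant, and let $s'$ be any profile with the same joint eigenvalue distribution. Then $s=s'\sigma$ for some permutation $\sigma$.*

The hypothesis cannot be dropped. For distinct positive $a,b,c,d$, take

$$s=\begin{pmatrix}a&a&c&c\\a&a&d&d\\c&d&b&b\\c&d&b&b\end{pmatrix},\qquad s'=\begin{pmatrix}a&a&c&d\\a&a&c&d\\c&c&b&b\\d&d&b&b\end{pmatrix}.\tag{3}$$

The diagonal $2\times2$ blocks of $V$ are independent GOE matrices. Given the off-diagonal block, the eigenvalue distribution therefore depends only on its singular values, which transposition preserves. So $s$ and $s'$ have the same distribution. They are inequivalent, since only $s$ has a row with diagonal entry $a$ that contains $c$ twice. This is a finite Gaussian form of the partial conjugation of [6].

Direct sums of such blocks with disjoint sets of values, padded by zeros, give $2^{\lfloor N/4\rfloor}$ inequivalent profiles with one distribution. For an example with constant diagonal, take $a=b$ and add a fifth index with $s_{55}=a$ and two new values $s_{15}=s_{25}\ne s_{35}=s_{45}$.

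We now begin the proof of Theorem 1. Adding an independent GOE matrix adds a constant to both profiles. By orthogonal invariance it preserves the equality of the eigenvalue distributions. We may thus assume that all entries of $s$ and $s'$ are positive.

**Lemma 1.** *The diagonals of $s$ and $s'$ agree up to order, and $s'$ is non-resonant.*

*Proof.* The mean of an orthogonally invariant homogeneous polynomial of degree $2n$ in $V$ is a homogeneous polynomial $p(s)$ of degree $n$. Reweighting both ensembles by $e^{-t\operatorname{Tr}V^2/4}$ gives, with entrywise operations,

$$p\big(s/(1+ts)\big)=p\big(s'/(1+ts')\big),\qquad t>0.$$

This is an identity of rational functions of $t$. For $c>0$, multiply by $(1+tc)^n$ and let $t\to-1/c$. It follows that $p$ takes the same value on the indicator arrays $\mathbf 1[s_{kl}=c]$ and $\mathbf 1[s'_{kl}=c]$. Apply this to

$$\mathbb E(\operatorname{Tr}V)^2=2\sum_ks_{kk},\qquad \mathbb E[\operatorname{Tr}V\operatorname{Tr}V^3]=12\sum_ks_{kk}^2+6\sum_{k\ne l}s_{kk}s_{kl}.$$

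The first mean counts the diagonal entries equal to $c$. The second then counts the pairs $k\ne l$ with $s_{kk}=s_{kl}=c$. ∎

Put $\alpha_{kl}=1/(2s_{kl})$. The density of $V$ is proportional to $e^{-E_\alpha(V)}$, where $E_\alpha(V)=\frac12\sum_{k,l}\alpha_{kl}V_{kl}^2$. Define $\alpha'$ likewise, and relabel it so that $\alpha_{kk}=\alpha'_{kk}=a_k$.

Call a pair $kl$ of distinct indices *inner* if $a_k=a_l$, and *cross* otherwise. Let $G$ be the group of permutations preserving the sequence $(a_k)$. Let $\Theta$ be the disjoint union of the two families $(\alpha\sigma)_{\sigma\in G}$ and $(\alpha'\sigma)_{\sigma\in G}$. Repetitions are kept, so $|\Theta|=2|G|$.

To each $\theta\in\Theta$ we attach a formal series. Write a matrix as $\operatorname{diag}(d)+X$, where $X$ has zero diagonal. For distinct $\lambda_1,\dots,\lambda_N$ and small $X$, there is a unique $d=d(\lambda,X)$ near $\lambda$ for which the eigenvalues are the $\lambda_k$. Inverting the usual perturbation series [12] gives

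$$d_k=\lambda_k-\sum_{l\ne k}\frac{X_{kl}^2}{\lambda_k-\lambda_l}+O(X^3).\tag{4}$$

This function is homogeneous of degree one in $(\lambda,X)$, and its Taylor coefficients in $X$ are rational in $\lambda$. Put $J=\det(\partial d/\partial\lambda)$ and

$$\varphi_\theta=E_\theta(\operatorname{diag}(d)+X)-\tfrac12\sum_ka_k\lambda_k^2=\sum_{k<l}q_{kl}(\lambda)X_{kl}^2+\tilde\varphi_\theta ,\tag{5}$$

where $\tilde\varphi_\theta=O(X^3)$. By eq. (4),

$$q_{kl}(\lambda)=\frac{(\theta_{kl}-a_k)\lambda_k-(\theta_{kl}-a_l)\lambda_l}{\lambda_k-\lambda_l}.\tag{6}$$

Let $\langle\cdot\rangle_\lambda$ be the Wick average of polynomials in $X$, with independent entries and $\langle X_{kl}^2\rangle_\lambda=1/(2q_{kl}(\lambda))$. It is defined for either sign of $q_{kl}$. Expanding in $X$ and collecting terms by their degree in $\lambda$, define

$$\Psi_\theta=\big\langle Je^{-\tilde\varphi_\theta}\big\rangle_\lambda=\sum_{n\ge0}\Psi_{\theta,n}(\lambda).\tag{7}$$

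A term of degree $m$ in $X$ has $\lambda$-degree $-m$ in $J$ and $2-m$ in $\tilde\varphi_\theta$. Each $\Psi_{\theta,n}$ is therefore a finite sum, rational and homogeneous of degree $-2n$. Also $\Psi_{\theta,0}=1$.

On an inner pair, $q_{kl}=\theta_{kl}-a_k$ is a nonzero constant. On a cross pair, the numerator in eq. (6) involves both variables, by non-resonance. It is not proportional to $\lambda_k-\lambda_l$, and the ratio of its coefficients determines $\theta_{kl}$. Writing $W_\theta$ for the product of the $q_{kl}$ over cross pairs, we obtain

$$W_\theta/W_{\tilde\theta}\ \text{is a square in }\mathbb C(\lambda)\iff\theta\text{ and }\tilde\theta\text{ agree on all cross pairs}.\tag{8}$$

We shall use the standard fact that square roots of nonzero rational functions, pairwise distinct modulo squares, are linearly independent over the rational functions.

Let $[\theta]$ denote the basis vectors of $\mathbb C^\Theta$. Call $c=\sum c_\theta[\theta]$ a *relation* if, for every assignment of values to the cross pairs, the sum of $c_\theta\Psi_\theta$ over the $\theta$ having those values is zero. The relations form a vector space. Since $\Psi_{\theta,0}=1$, the coordinates of a relation sum to zero.

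**Lemma 2.** *Let $\mathbf 1$ and $\mathbf 1'$ be the indicator vectors of the two families in $\Theta$. Then $\mathbf 1-C\mathbf 1'$ is a relation for some $C\in\mathbb C$.*

*Proof.* There is a constant $C_0$ such that

$$\int Fe^{-\kappa E_\alpha}\,dV=C_0\int Fe^{-\kappa E_{\alpha'}}\,dV\tag{9}$$

for every continuous, compactly supported function $F$ of the eigenvalues. For $\kappa=1$ this is the hypothesis. It extends to $\kappa>0$ by scaling, and to all complex $\kappa$ by analyticity.

Choose a small ball in $\{0<\lambda_1<\dots<\lambda_N\}$ on which no $q_{kl}$ vanishes, for any $\theta\in\Theta$. Let $f$ be smooth with compact support in this ball. By eq. (9), the integral

$$I(R)=\int f(\lambda(V))\exp\Big(iR\Big[E_\alpha(V)-\tfrac12\sum_ka_k\lambda_k(V)^2\Big]\Big)dV\tag{10}$$

equals $C_0$ times its counterpart for $\alpha'$.

We first find the critical points of the phase. Let $A=\sum a_kP_k$, where $P_k$ projects on the $k$-th eigenvector of $V$. The critical equation is

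$$\alpha_{kl}V_{kl}=(AV)_{kl}\qquad\text{for all }k,l.$$

Let $a_*=\min a_k$. Since $V$ is positive definite and commutes with $A$, the matrix $(A-a_*)V$ is positive semidefinite. If $a_k=a_*$, its $k$-th diagonal entry vanishes, and hence so does its $k$-th column. This gives $Ae_k=a_*e_k$ and, by non-resonance, $V_{kl}=0$ for $l\ne k$. These vectors $e_k$ exhaust the $a_*$-eigenspace of $A$. Remove them and repeat.

We conclude that the critical points are the diagonal matrices with $V_{\sigma(k)\sigma(k)}=\lambda_k$ for some $\sigma\in G$.

Away from these points the integral is $O(R^{-\infty})$. Near each family of them, relabel by $\sigma$ and use the coordinates $(\lambda,X)$. The phase becomes $\varphi_{\alpha\sigma}$, which is nondegenerate in $X$, and the Jacobian is $J$. Stationary phase [13] gives, as $R\to\infty$,

$$I(R)\sim\Big(\frac\pi R\Big)^{N(N-1)/4}\sum_{n\ge0}(-iR)^{-n}\int f(\lambda)\sum_{\theta=\alpha\sigma}\ \prod_{k<l}(-iq_{kl})^{-1/2}\,\Psi_{\theta,n}\,d\lambda .\tag{11}$$

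Since $f$ is arbitrary, for each $n$ the sum over $\theta$ equals $C_0$ times its counterpart for $\alpha'$ throughout the ball. The product over inner pairs is a nonzero constant, the same for all members of one family. The product over cross pairs depends only on the cross values, and is a constant multiple of a branch of $W_\theta^{-1/2}$. By eq. (8), the identity splits according to the cross values. ∎

## III. Recovery of the Variances

Lemma 2 still mixes many labellings of the basis. To separate them, we examine the series when two levels are much closer to each other than to the rest. Let $\tau_e$ be the transposition of a pair $e$.

**Lemma 3.** *Let $c$ be a relation, $e$ an inner pair and $\gamma$ a real number. Then*

$$\sum_{\theta:\ \theta_e=\gamma}c_\theta\big([\theta]+[\theta\tau_e]\big)$$

*is a relation.*

*Proof.* We may assume that $e=12$ and that all $\theta$ in the support of $c$ have the same cross values. Write $W$ for their common $W_\theta$. Take a generic point $\nu$ of the hyperplane $\nu_1=\nu_2$, and substitute

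$$\lambda=\nu/\epsilon+(r,-r,0,\dots,0).\tag{12}$$

Then $\Psi_{\theta,n}$ becomes $r^{-2n}$ times a rational function of $\epsilon r$, which we expand at $\epsilon r=0$. Let $P=(W(\nu)/W(\lambda))^{1/2}=1+O(\epsilon r)$. Changing the Wick average from $\lambda$ to $\nu$, in each homogeneous part separately, gives

$$P\,\Psi_\theta=\langle K_\theta\rangle_\nu,\qquad K_\theta=J\exp\Big(-\varphi_\theta+\sum_{k<l}q_{kl}(\nu)X_{kl}^2\Big).\tag{13}$$

*Coordinates at the double level.* Near $\operatorname{diag}(\nu)$, the quantities

$$\zeta=\tfrac12(\lambda_1+\lambda_2),\qquad u=\tfrac14(\lambda_1-\lambda_2)^2,\qquad \lambda_3,\dots,\lambda_N$$

are analytic functions of the matrix. So is $\varphi_\theta$, because $a_1=a_2$. Put $z=(d_1-d_2)/2$ and $\tilde\lambda=(\zeta+z,\zeta-z,\lambda_3,\dots,\lambda_N)$. Since $\tilde\lambda=d$ at $X=0$, the variables $(\tilde\lambda,X)$ are analytic coordinates.

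Fix $\zeta,\lambda_3,\dots,\lambda_N$ at their values at $\nu$, and write $h=X_{12}$. Then

$$u=z^2+h^2+O_3,\qquad \varphi_\theta=\sum_{k<l}q_{kl}(\nu)X_{kl}^2+O_3 .\tag{14}$$

Here $O_3$ denotes terms of total degree at least three in $(z,X)$ and of degree at least two in $X$. The first formula follows from first-order degenerate perturbation theory and eq. (4). The second follows from eq. (5), applied at $z\ne0$ and extended to $z=0$ by analyticity.

By homogeneity, replacing $\nu$ by $\nu/\epsilon$ multiplies a term of total degree $m$ in eq. (14) by $\epsilon^{m-2}$. Hence

$$u=z^2+\rho(z,X),\qquad \rho=h^2+\rho_1,\qquad \rho_1\in\epsilon\,\mathbb R[z,X][[\epsilon]],$$

and likewise

$$B:=\det(\partial d/\partial\tilde\lambda)\,\exp\Big(-\varphi_\theta+\sum_{k<l} q_{kl}(\nu)X_{kl}^2\Big)\in\mathbb R[z,X][[\epsilon]].$$

The chain rule gives $K_\theta=B(z,X)\,\partial z/\partial r$, where $z$ is the root of $z^2+\rho=r^2$ that equals $r$ at $X=0$.

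Lagrange's formula [14], in differentiated form, says that if $y+\eta(y)=u$, then

$$g(y)\frac{dy}{du}=\sum_{p\ge0}\frac{(-\partial_u)^p}{p!}\big[\eta(u)^pg(u)\big].$$

Apply it with $y=z^2$ and $g=B/(2z)$. Writing $Df=\partial_r\big(f/(2r)\big)$, we get

$$K_\theta=\sum_{p,m\ge0}\frac{(-D)^{p+m}}{p!\,m!}\Big[h^{2p}\rho_1(r,X)^mB(r,X)\Big].\tag{15}$$

Both sides are power series in $\epsilon r$ and $1/r$ whose coefficients are polynomials in $X$. They may therefore be averaged term by term.

*Separation of the values of $\theta_{12}$.* Only $m\le j$ contributes to the coefficient of $\epsilon^j$ in eq. (15). The coefficient of $\epsilon^j$ in $P\Psi_\theta$ is thus a finite linear combination of series $\chi_k(D)D^mr^i$, with $k,m,i\ge0$ and

$$\chi_k(\xi)=\sum_{p\ge0}\frac{(-\xi)^p}{p!}\langle h^{2p+2k}\rangle=(-\partial_\xi)^k\Big(1+\frac{\xi}{\theta_{12}-a_1}\Big)^{-1/2}.\tag{16}$$

The operator $D$ preserves parity, and $Dr^{2i}=(i-\frac12)r^{2i-2}$ never vanishes. So $F\mapsto F(D)1$ is a linear bijection from $\mathbb C((\xi))$ onto $\mathbb C((r^{-2}))$, under which $r^{2i}$ corresponds to a multiple of $\xi^{-i}$. The part of our coefficient that is even in $r$ corresponds to an element of

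$$\mathcal L_{\theta_{12}}=\sum_{k\ge0}\mathbb C[\xi,\xi^{-1}]\,\chi_k .\tag{17}$$

The spaces belonging to different values of $\theta_{12}$ are linearly independent, because eq. (16) involves inequivalent square roots.

Now $\sum c_\theta P\Psi_\theta=0$. Put $Z=\sum_{\theta_{12}=\gamma}c_\theta\Psi_\theta$. By the independence just shown, $PZ$ is odd in $r$. Let $\lambda^*$ be $\lambda$ with its first two coordinates exchanged. Since $\nu$ was generic, each homogeneous part $Z_n$ satisfies

$$W(\lambda)^{-1/2}Z_n(\lambda)+W(\lambda^*)^{-1/2}Z_n(\lambda^*)=0\tag{18}$$

on an open set, with branches that agree at $\lambda_1=\lambda_2$.

Relabelling gives $\Psi_\theta(\lambda^*)=\Psi_{\theta\tau_e}(\lambda)$ and $W_\theta(\lambda^*)=W_{\theta\tau_e}(\lambda)$. If $\tau_e$ preserves the cross values, eq. (18) reads $Z(\lambda)+Z(\lambda^*)=0$, which is the claim. Otherwise $W(\lambda)/W(\lambda^*)$ is not a square, by eq. (8). Then $Z(\lambda)$ and $Z(\lambda^*)$ vanish separately, which is again the claim. ∎

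Lemma 3 lets us test one variance, at the price of possibly exchanging its two indices. The next lemma, proved in the Appendix, shows that such tests suffice.

Let $x$ and $w$ be colourings of the pairs of $\{1,\dots,N\}$. Call a pair $e$ *wrong* at a permutation $\sigma$ if $x(e)\ne w(\sigma e)$, and *right* otherwise. The colourings are *isomorphic* if some $\sigma$ has no wrong pair. A *move* replaces $\sigma$ by $\sigma\tau_e$ for a wrong pair $e$. The pair remains wrong, so moves are reversible and divide the permutations into *classes*.

**Lemma 4.** *If $x$ and $w$ are not isomorphic, every class contains equally many even and odd permutations.*

*Proof of Theorem 1.* Take

$$x(kl)=(\alpha_{kl},\{a_k,a_l\}),\qquad w(kl)=(\alpha'_{kl},\{a_k,a_l\}),$$

and suppose that these colourings are not isomorphic. Let $b(\theta)=1$ if $\theta$ differs from $\alpha$ on some cross pair, and $b(\theta)=0$ otherwise. Define

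$$L[\theta]=b(\theta)[\theta]+\sum_{e\text{ inner},\ \theta_e\ne\alpha_e}\big([\theta]+[\theta\tau_e]\big).\tag{19}$$

By the definition of a relation and by Lemma 3, $L$ maps relations to relations. It is real symmetric, with quadratic form

$$\sum_\theta b(\theta)|c_\theta|^2+\frac12\sum_\theta\ \sum_{e\text{ inner},\ \theta_e\ne\alpha_e}|c_\theta+c_{\theta\tau_e}|^2.\tag{20}$$

The orthogonal projection $L_0$ onto its kernel is a polynomial in $L$. It therefore preserves relations too, and it does not mix the two families.

Let $c$ be a kernel vector supported on the second family. Regard it as a function of $\sigma$, extended by zero outside $G$. If $c_\sigma\ne0$, then eq. (20) shows that every wrong pair $e$ at $\sigma$ is inner and satisfies $c_{\sigma\tau_e}=-c_\sigma$. So $c$ is a multiple of $\operatorname{sgn}\sigma$ on each class. By Lemma 4 its coordinates sum to zero. Hence $L_0\mathbf 1'=0$.

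Lemma 2 now shows that $L_0\mathbf 1$ is a relation. Its coordinate sum is $\|L_0\mathbf 1\|^2$. This is at least $1$, because the basis vector $[\alpha]$ lies in the kernel of $L$. But the coordinates of a relation sum to zero, a contradiction.

There is thus a $\sigma$ with $x(e)=w(\sigma e)$ for all $e$. For $N\ge3$ the sums $a_k+a_l$ determine the $a_k$, so $\sigma\in G$ and $\alpha=\alpha'\sigma$. For $N=2$ we obtain $\alpha=\alpha'$ directly. ∎

## IV. Polynomial Case

Ref. [2] also considers entries whose log-densities are even polynomials. We can recover these polynomials when the diagonal remains Gaussian. Call a real symmetric ensemble *admissible* if its density is proportional to

$$\exp\Big(-\frac a2\sum_kV_{kk}^2-\sum_{k<l}Q_{kl}(V_{kl})\Big),\tag{21}$$

where $a>0$ and each $Q_{kl}$ is an even real polynomial with $Q_{kl}(0)=0$ and $Q_{kl}(h)-ah^2\to+\infty$ as $|h|\to\infty$. For a normalizable density, the last condition is automatic when the degree is at least four.

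**Theorem 2.** *If two admissible ensembles have the same joint eigenvalue distribution, then $a=a'$ and $Q=Q'\sigma$ for some permutation $\sigma$.*

*Proof.* The variance of $\operatorname{Tr}V$ gives $a=a'$. Multiply both densities by $e^{a\operatorname{Tr}V^2/2}$, a function of the eigenvalues. Up to constants, the diagonal now carries Lebesgue measure. The $X_{kl}$ carry independent probability measures proportional to $e^{-U_{kl}}$, where $U_{kl}(h)=Q_{kl}(h)-ah^2$.

Take $G=S_N$ and regard every pair as inner. Let $\Theta$ consist of the arrays $U\sigma$ and $U'\sigma$. Put $\Psi_\theta=\langle J\rangle_\theta$, where the Taylor series of $J$ is averaged term by term with the measures of $\theta$.

For smooth $f$ with compact support in $\{\lambda_1<\dots<\lambda_N\}$, the function

$$\hat f(X)=\int f\big(\lambda(\operatorname{diag}(d)+X)\big)\,dd$$

is smooth and compactly supported. For small $X$ it equals $\sum_\sigma\int f(\lambda)J(\lambda,X\sigma)\,d\lambda$. Testing both eigenvalue measures against $\epsilon^Nf(\epsilon\lambda)$ gives

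$$\langle\hat f(\epsilon X)\rangle_U=C\langle\hat f(\epsilon X)\rangle_{U'},$$

with $C$ independent of $f$ and $\epsilon$. Taylor expansion in $\epsilon$ yields $\sum_\sigma\Psi_{U\sigma}=C\sum_\sigma\Psi_{U'\sigma}$. This is Lemma 2 for the present series.

The proof of Lemma 3 applies with $W=P=1$, $K_\theta=J$ and $B=\det(\partial d/\partial\tilde\lambda)$. Only the independence of the spaces (17) needs a new argument. For a single polynomial $U$, the series $\chi_k$ is now proportional to $\int h^{2k}e^{-\xi h^2-U(h)}dh$, which is analytic near $\xi=0$.

Suppose that $\sum_UF_U=0$ for finitely many distinct $U$, with $F_U\in\mathcal L_U$. Multiplying by a power of $\xi$, we may assume that the coefficients in eq. (17) are polynomials. Let $\Gamma$ be the real line indented above the origin. Integration by parts gives

$$\xi\int_\Gamma e^{-\xi h^2}g\,dh=\int_\Gamma e^{-\xi h^2}\,\partial_h\Big(\frac g{2h}\Big)dh .\tag{22}$$

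Hence $F_U=\int_\Gamma e^{-\xi h^2}g_U(h)e^{-U(h)}dh$ for some even Laurent polynomial $g_U$.

Put $g=\sum_Ug_Ue^{-U}$. Differentiation at $\xi=0$ gives $\int_\Gamma h^{2n}g\,dh=0$ for all $n\ge0$. For large $m$, the function $h^{2m}g$ is entire and even, and has Gaussian decay on the real line. All its moments vanish and its Fourier transform is entire, so $g=0$. For distinct $U$, the ratios of the functions $e^{-U}$ grow or decay faster than any power. Each $g_U$, and hence each $F_U$, is therefore zero.

Lemma 3 thus holds with $\gamma$ a polynomial. The argument beginning at eq. (19), with $x(kl)=U_{kl}$ and $w(kl)=U'_{kl}$, completes the proof. ∎

## V. Conclusion

For a non-resonant centred real Gaussian ensemble, the exact level distribution retains everything except the names of the basis states. In particular, two profiles with all $y_{kl}\ne1$ and the same $\phi$ have different eigenvalue distributions unless one is a relabelling of the other. If these $y_{kl}$ are not all equal, the distribution is not that of any sum of an i.i.d. centred Gaussian diagonal and an independent GOE matrix. This is compatible with a Fokker-Planck equation along each curve, since different curves may carry different solutions.

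The theorems concern exact distributions at finite $N$. They give no estimate of the number of samples needed, and they do not conflict with local universality as $N\to\infty$.

We have not classified the resonant profiles or treated a non-Gaussian diagonal. The complex Hermitian case is also left open. There the exponent $-\frac12$ in eq. (16) becomes $-1$, so the spaces (17) are no longer independent and the proof of Lemma 3 fails.

## Appendix: Proof of Lemma 4

Regard $x$ as colouring the pairs of a set $S$ of *sites*, and $w$ those of a set $T$ of *tokens*. An *arrangement* is a bijection $\sigma:S\to T$, and a move exchanges the tokens on a wrong pair. A set of arrangements is *balanced* if its signs sum to zero.

### 1. Modules

A *module* is a set of sites that each outside site sees in a single colour. Between two disjoint modules, $x$ is constant. This gives the following observation.

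**(M)** Suppose $S$ is partitioned into modules and all pairs between different parts are right at $\sigma$. Then they remain right after any permutation of the tokens within parts, and hence throughout the class of $\sigma$.

For a class $K$, join two sites if their pair is wrong somewhere in $K$. Call the connected components the *blocks* of $K$. Each block is a module: if $uv$ is wrong at $\sigma\in K$ and $k$ lies outside its block, comparing $\sigma$ with $\sigma\tau_{uv}$ gives $x(uk)=w(\sigma u,\sigma k)=x(vk)$. The class is a product of classes on its blocks. Call it *full* if it has only one block.

A colouring of at least two sites is *complementary connected* (CC) if the sites cannot be split into two nonempty sets with all pairs between them of one colour. Two examples are:

- $\Delta$, a triangle with three different colours;
- $\Pi$, on four sites, with $12,23,34$ red and the other pairs blue.

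We use the following theorem of Gurvich and Boros [15]: *every CC colouring other than $\Delta$ and $\Pi$ has a site whose removal leaves a CC colouring.*

The maximal proper modules of a CC colouring will be called *cells*. They are disjoint, as in Gallai's decomposition [16]. Indeed, if two of them, $M$ and $M'$, met, their union would be a module and hence all of $S$. All pairs between $M\setminus M'$ and $M'$ would then have the colour in which a site of $M'\setminus M$ sees $M$, contrary to CC.

By CC there are at least three cells. A module meeting two cells is all of $S$, so a union of two cells is never a module.

### 2. If $x$ is CC, there is at most one full class

We prove this for every $w$, by induction on $|S|$.

On three sites, the six arrangements and nine exchanges form the graph $K_{3,3}$. Each edge corresponds to a pair of sites and a pair of tokens, and is a move unless their colours agree. A full class contains at least three arrangements. Two full classes would therefore be paths on three vertices covering the graph, and the five edges between them would be non-moves. For $\Delta$ there are at most three non-moves, which settles this case.

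In every other case write $S=I\cup\{v\}$, as follows.

- If $x\ne\Pi$, choose $v$ so that $x|_I$ is CC, and use the cells of $x|_I$.
- If $x=\Pi$, take $I=\{1,2,3\}$ and $v=4$, and declare $\{1,3\}$ and $\{2\}$ to be the cells. Four tokens cannot carry both a red and a blue triangle, and exchanging the colours of $\Pi$ gives a copy of $\Pi$. So we may assume that $w$ has no red triangle.

Call an arrangement *cold* if all pairs joining different cells of $I$ are right, and *hot* otherwise. Let $C_t$ be the set of hot arrangements with token $t$ on $v$.

*Each $C_t$ is connected by moves inside $I$.* A hot arrangement lies in a full class for $x|_I$, since one of its blocks is a module meeting two cells. If $x|_I$ is CC, the induction hypothesis applies. For $\Pi$, two full classes on $I$ would require five non-moves, and hence two red pairs among the three tokens. There would then be a cold arrangement. By (M) it lies in no full class on $I$, whereas the two classes cover all six arrangements.

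*All the $C_t$ lie in one class.* Fix tokens $t\ne t'$. Since $x$ is CC, $v$ sees $I$ in at least two colours. So some $u\in I$ is *usable*, meaning that $x(uv)\ne w(tt')$. Each placement $\pi$ of the other tokens on $I\setminus u$ gives a move exchanging $t$ and $t'$ on $uv$. It *links* $C_t$ to $C_{t'}$ unless one of its ends is cold. There are three cases.

(a) *$|I|\ge4$.* Choose distinct $k,l,m\in I\setminus u$ such that the cell of $k$ contains neither $l$ nor $m$. If none of $\pi,\pi\tau_{kl},\pi\tau_{km}$ gives a link, two of them are cold with the same token on $u$.

If these are $\pi$ and $\pi\tau_{kl}$, then $x(kj)=x(lj)$ for all $j\in I$ outside the cells of $k$ and $l$. The union of these two cells is then a module, which is impossible. The same argument excludes $\pi$ and $\pi\tau_{km}$.

In the remaining case, the tokens on $(k,l,m)$ are $(q,p,r)$ in one cold arrangement and $(r,q,p)$ in the other. Following $q$ gives $x(kj)=x(lj)$ for $j\ne m$ outside the cells of $k$ and $l$. If $m$ is outside those cells too, then

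$$x(km)=w(qr)=x(kl)=w(pq)=x(lm).$$

Again the union of two cells is a module. Hence $C_t$ and $C_{t'}$ are linked.

(b) *$x|_I=\Delta$.* For each token on $v$ there is at most one cold arrangement. Each usable site supplies two moves, and all these moves have distinct ends. So if $C_t$ and $C_{t'}$ are not linked, exactly one site is usable and both cold arrangements exist. This means that $w(tt')$ is the colour occurring twice at $v$, and that $T\setminus t$ and $T\setminus t'$ are both copies of $\Delta$.

Suppose $T$ split into two nonempty parts with no links between them. Then every triple of tokens would have three colours, while two pairs sharing a token would have the same colour. This is impossible.

(c) *$x=\Pi$.* One of the sites $1,3$ is usable. Let $p,q$ be the other two tokens. If neither placement gives a link, then $pq$ is red and each of $p,q$ is joined in red to $t$ or $t'$. There is no red triangle, so after renaming $p$ and $q$, the pairs $tp,pq,qt'$ are red and $tq,t'p$ are not.

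If $tt'$ is red, site $2$ is usable and gives a link. Otherwise the red pairs form a path with ends $t,t'$. Thus at most one of the six pairs of tokens is unlinked, and the $C_t$ lie in one class.

*Every full class meets some $C_t$.* Suppose a full class $K$ consists of cold arrangements. Let $M_u$ denote the cell of $u$. Whenever $uv$ is wrong at $\sigma\in K$, coldness of $\sigma\tau_{uv}$ gives

$$w(\sigma v,\sigma j)=x(uj)\qquad(j\in I\setminus M_u).\tag{A1}$$

For $\Pi$, the pairs $12$ and $23$ are always right in $K$, so $24$ is wrong at some $\sigma\in K$. By eq. (A1), $w(\sigma4,\sigma1)$ is red, so $14$ is wrong. Applying eq. (A1) again shows that $w(\sigma4,\sigma2)$ is red. The tokens $\sigma1,\sigma2,\sigma4$ then form a red triangle, a contradiction.

If $x|_I$ is CC, take $\sigma\in K$ with a wrong pair $uv$. Suppose $x(vk)\ne x(uk)$ for some $k\in I\setminus M_u$. By eq. (A1), $kv$ is also wrong. Comparing eq. (A1) for $u$ and for $k$ makes $M_u\cup M_k$ a module of $x|_I$, which is impossible.

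So $M_u\cup\{v\}$ and the other cells partition $S$ into modules. All pairs between the parts are right at $\sigma$, by coldness and eq. (A1). By (M), $K$ is not full. This contradiction completes the induction.

### 3. Balance

We now prove Lemma 4 by induction on $|S|$. It is vacuous for one site. Let $x$ and $w$ be non-isomorphic.

Suppose first that $x$ is CC. A class that is not full is a product of classes on its blocks. If it were unbalanced, every factor would be unbalanced. By induction we could then rearrange the tokens within each block so that all its pairs were right. By (M) this would give an isomorphism. So every class that is not full is balanced. At most one class remains, and it is balanced because the set of all arrangements is.

Suppose instead that $S$ splits into nonempty sets $S_1,S_2$ with all pairs between them of colour $c$. We finish by counting, as in Kelly's reconstruction of disconnected graphs [17]. Assume that a class $K$ is unbalanced. For each pair $e$, the move on $e$ cancels the nonzero terms of

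$$\sum_{\sigma\in K}\operatorname{sgn}\sigma\,\Big(\mathbf 1[x(e)=c]-\mathbf 1[w(\sigma e)=c]\Big).\tag{A2}$$

Summing over $e$ shows that $x$ and $w$ have equally many pairs of colour $c$.

Under moves inside $S_1$ or inside $S_2$, the class $K$ splits into products of a class on $S_1$ and a class on $S_2$. One of these products is unbalanced, and so are both its factors. By induction, some arrangement has all pairs inside $S_1$ and inside $S_2$ right. The count of colour $c$ forces all remaining token pairs to have colour $c$. This arrangement is an isomorphism, a contradiction. ∎
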